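# SHARP NON-ASYMPTOTIC CONVERGENCE BOUNDS FOR THE INVERSE FREE PRECONDITIONED KRYLOV SUBSPACE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse free Krylov subspace method of Golub and Ye for the symmetric definite problem $Ax=\lambda Bx$ reduces the eigenvalue error by a polynomial approximation factor $\epsilon_m^2$ per step, up to terms that become negligible near convergence. We bound the total effect of these terms over the entire iteration. If the initial Rayleigh quotient satisfies $\lambda_1<\rho_0<\lambda_2$, then step $k$ multiplies $(\rho_k-\lambda_1)/(\lambda_2-\rho_k)$ by at most $(\epsilon_m+e_k)^2$, where $\sum_k e_k\le 6\ln\kappa(B)$. The constant 6 cannot be replaced by one below 2. We also find the exact worst case of a single step, and extend both upper bounds to the other gaps of the spectrum. With a fixed positive definite preconditioner and a suitable Krylov dimension, the method attains the square root complexity of conjugate gradients, up to a logarithmic term, from every start below $\lambda_2$.

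## 1 Introduction

Large eigenvalue problems $Ax=\lambda Bx$, with $A,B$ symmetric and $B>0$, must often be solved without factorizing either matrix. The method of Golub and Ye [4] does so by repeatedly minimizing the Rayleigh quotient over a Krylov subspace of $A-\rho_kB$ of degree $m$, where $\rho_k$ is the current eigenvalue approximation. Their main theorem assumes $\lambda_1<\rho_k<\lambda_2$. It bounds $\rho_{k+1}-\lambda_1$ by $\epsilon_m^2(\rho_k-\lambda_1)$ plus two higher order terms, where $\epsilon_m$ decreases with $m$ at a Chebyshev rate. Until $\rho_k$ is close to $\lambda_1$, these terms may be so large that the bound guarantees no decrease at all.

Several other analyses are available. Inner-outer iterations of this kind go back to Scott [13]. Knyazev [7, Chapter 4], [8] obtained non-asymptotic, mesh independent estimates for them, one outer step at a time. For $B=I$ he proved a bound with factor $\epsilon_m^2$ and no remainder [7, Theorem 1.1.1]. For $m=1$, Neymeyr [11] found the sharp estimate in terms of the quality of the preconditioner. The rates of Shen and Liang [16] for locally optimal extensions are asymptotic, and momentum variants are considered in [2]. The square root acceleration proved for the preconditioned eigensolvers of Shao, Chen and Bai [14, 15] requires a sufficiently accurate initial vector. Comparable complexity from random starts is known, up to logarithmic factors, for specially designed nested shift-and-invert schemes [1]. For the inverse free method itself, we know of no result that gives this acceleration on the whole region $\rho_0<\lambda_2$.

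The purpose of this paper is to prove such a result. Let $\kappa(B)$ be the spectral condition number of $B$, and let $\bar\epsilon$ be the mean of the factors $\epsilon_m$ over the first $k$ steps. We show that, in exact arithmetic, $\lambda_1<\rho_0<\lambda_2$ implies
$$\frac{\rho_k-\lambda_1}{\lambda_2-\rho_k}\le\left(\bar\epsilon+\frac{6\ln\kappa(B)}{k}\right)^{2k}\frac{\rho_0-\lambda_1}{\lambda_2-\rho_0}.$$
The same bound holds between $\lambda_i$ and $\lambda_{i+1}$, with $6i$ in place of 6. For $A>0$ and a fixed preconditioner $M>0$, the number $\kappa(B)$ is replaced by the ratio $\kappa$ of the extreme eigenvalues of $M^{-1}A$. A given error reduction then takes $O(\ln\kappa)$ outer steps if $m$ is large enough. We also show that repeating a one step estimate in terms of $\kappa$ cannot guarantee fewer than a multiple of $\sqrt\kappa$ steps, whatever $m$ is.

Section 2 recalls the method and the known bound. Section 3 contains the new upper bounds, and Section 4 gives examples of their sharpness. Preconditioning is treated in Section 5, and some remaining questions are listed in Section 6.

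## 2 The Inverse Free Krylov Subspace Method

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $(A,B)$. Write $\rho(x)=x^TAx/x^TBx$ and $K_m(C,x)=\mathrm{span}\{x,Cx,\dots,C^mx\}$.

**Algorithm 1** ([4]). Choose $m\ge1$ and $x_0\neq0$. For $k=0,1,\dots$, set $\rho_k=\rho(x_k)$ and $C_k=A-\rho_kB$, and let $x_{k+1}$ minimize $\rho$ over the nonzero vectors of $K_m(C_k,x_k)$.

Our upper bounds use only the inequality $\rho_{k+1}\le\rho(u)$ for $0\ne u\in K_m(C_k,x_k)$. They therefore remain valid if the search space is enlarged, for instance by previous iterates. In Section 3, $m$ may also vary with $k$.

Fix $i$ with $\lambda_i<\lambda_{i+1}$. As in [7, 11], we measure the error by
$$\Delta(t)=\frac{t-\lambda_i}{\lambda_{i+1}-t},\qquad t<\lambda_{i+1}.$$
For $\rho\in(\lambda_i,\lambda_{i+1})$, let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $C=A-\rho B$, with orthonormal eigenvectors $u_j$. Let $\beta_{\min},\beta_{\max}$ be the extreme eigenvalues of $B$. Ostrowski's theorem [6, Theorem 4.5.9] gives
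$$\sigma_j=\theta_j(\lambda_j-\rho),\qquad \beta_{\min}\le\theta_j\le\beta_{\max}.\tag{1}$$
In particular, $\sigma_i<0<\sigma_{i+1}$. With $\mathcal P_m$ the real polynomials of degree at most $m$, put
$$\epsilon_m(\rho)=\min\Big\{\max_{j>i}|p(\sigma_j)|:\ p\in\mathcal P_m,\ |p(\sigma_j)|\ge1\text{ for }j\le i\Big\}.$$
Transferring the Chebyshev polynomial $T_m$ to $[\sigma_{i+1},\sigma_n]$ and normalizing it at $\sigma_i$ shows that
$$\epsilon_m(\rho)\le T_m\!\left(\frac{1+\psi}{1-\psi}\right)^{-1}<1,\qquad\psi=\frac{\sigma_{i+1}-\sigma_i}{\sigma_n-\sigma_i},\tag{2}$$
where the bound is read as 0 if $\psi=1$.

For $i=1$, $\epsilon_m$ is the factor of Golub and Ye. With all quantities evaluated at $\rho_k\in(\lambda_1,\lambda_2)$, their result [4, Theorem 2] is
$$\rho_{k+1}-\lambda_1\le(\rho_k-\lambda_1)\epsilon_m^2+2(\rho_k-\lambda_1)^{3/2}\epsilon_m\left(\frac{\|B\|}{\sigma_2}\right)^{1/2}+\delta_k,\tag{3}$$
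where $\delta_k=\rho(u_1)-\lambda_1=O((\rho_k-\lambda_1)^2)$.

## 3 Convergence Analysis

We first replace the two remainders in (3) by a single parameter. We then show that this parameter has only a bounded cumulative effect.

### 3.1 One outer iteration

For $\rho\in(\lambda_i,\lambda_{i+1})$ define
$$a=\frac1{\rho-\lambda_i},\qquad b=\frac1{\lambda_{i+1}-\rho},\qquad\tau=\sum_{j\le i}\left(\frac{u_j^TBu_j}{|\sigma_j|}-\frac1{\rho-\lambda_j}\right).$$
The number $\tau$ compares the eigenvectors of $C$ with those of the pencil. To see this, let $J=\mathrm{diag}(-I_i,I_{n-i})$ and let $U$ have columns $u_j/|\sigma_j|^{1/2}$, so that $U^TCU=J$. Let $X$ be an eigenvector matrix of $(A,B)$, scaled so that
$$X^TCX=J,\qquad X^TBX=D=\mathrm{diag}(d_j),\qquad d_j=|\lambda_j-\rho|^{-1}.$$
Partition $D=\mathrm{diag}(D_1,D_2)$ and $H=X^{-1}U$ like $J$. Then $\|D_1\|=a$, $\|D_2\|=b$ and $U^TBU=H^TDH$. From $H^TJH=J$ we get $HJH^T=J$, that is,
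$$H_{11}H_{11}^T=I+H_{12}H_{12}^T,\quad H_{22}H_{22}^T=I+H_{21}H_{21}^T,\quad H_{11}H_{21}^T=H_{12}H_{22}^T.\tag{4}$$
Taking the trace of the leading block of $H^TDH$ and using (4) gives
$$\tau=\tau_1+\tau_2,\qquad\tau_1=\|D_1^{1/2}H_{12}\|_F^2,\quad\tau_2=\|D_2^{1/2}H_{21}\|_F^2.\tag{5}$$
Thus $\tau\ge0$, which is an instance of the trace minimization principle of [10]. We may therefore define
$$f=\frac{\tau}{a+b},\qquad\eta=\left(\frac f{1+f}\right)^{1/2}\in[0,1).$$

**Lemma 1** *Let $u=U\binom vw$, where $v\in\mathbb R^i$, $\|v\|=1$ and $\|w\|\le\epsilon$. Then*
$$u^TBu\le a(1-\epsilon^2)+(a+b)\frac{(\epsilon+\eta)^2}{1-\eta^2}.$$

**Proof** By (4) and (5), $\|D_1^{1/2}H_{11}\|^2\le a+\tau_1$ and $\|D_2^{1/2}H_{22}\|^2\le b+\tau_2$. The triangle and Cauchy–Schwarz inequalities give
$$\begin{aligned}
u^TBu&=\|D_1^{1/2}(H_{11}v+H_{12}w)\|^2+\|D_2^{1/2}(H_{21}v+H_{22}w)\|^2\\
&\le(\sqrt{a+\tau_1}+\epsilon\sqrt{\tau_1})^2+(\sqrt{\tau_2}+\epsilon\sqrt{b+\tau_2})^2\\
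&\le a+\tau+\epsilon^2(b+\tau)+2\epsilon\sqrt{\tau(a+b+\tau)}\\
&=a(1-\epsilon^2)+(\sqrt\tau+\epsilon\sqrt{a+b+\tau})^2.
\end{aligned}$$
Finally, $\tau=\eta^2(a+b+\tau)$ and $a+b+\tau=(a+b)/(1-\eta^2)$. □

**Theorem 1** *Suppose $\lambda_i<\rho_k<\lambda_{i+1}$ in Algorithm 1, and put $\epsilon=\epsilon_m(\rho_k)$ and $\eta=\eta(\rho_k)$. Then*
$$\Delta(\rho_{k+1})\le\left(\frac{\epsilon+\eta}{1+\epsilon\eta}\right)^2\Delta(\rho_k).\tag{6}$$

**Proof** Write $x_k=U\binom{v_0}{w_0}$. Since $x_k^TC_kx_k=0$, we may scale $x_k$ so that $\|v_0\|=\|w_0\|=1$. If $p$ attains $\epsilon$, then $p(C_k)x_k=U\binom vw$ with $\|v\|\ge1$ and $\|w\|\le\epsilon$. The vector $u=p(C_k)x_k/\|v\|$ satisfies the hypothesis of Lemma 1, and $-u^TC_ku\ge1-\epsilon^2$. Hence $d=\rho_k-\rho_{k+1}$ is positive and
$$\frac1d\le a+(a+b)y,\qquad y=\frac{(\epsilon+\eta)^2}{(1-\epsilon^2)(1-\eta^2)}.\tag{7}$$
On the other hand,
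$$\frac{\Delta(\rho_k-d)}{\Delta(\rho_k)}=\frac{1/d-a}{1/d+b}.\tag{8}$$
This increases with $1/d$, so it is at most $y/(1+y)=(\epsilon+\eta)^2/(1+\epsilon\eta)^2$. □

For $i=1$ we have $a+\tau=1/(\rho_k-\rho(u_1))$, and (8) yields
$$\eta^2=\Delta(\lambda_1+\delta_k)/\Delta(\rho_k).$$
The factor in (6) is always less than one. We show in the Appendix that (6) implies (3), and in Section 4 that (6) is attained.

### 3.2 The whole iteration

In this subsection $\kappa=\kappa(B)=\beta_{\max}/\beta_{\min}$. The first lemma shows that $\eta$ is small near both ends of $(\lambda_i,\lambda_{i+1})$.

**Lemma 2** *Let $S=\sqrt i\,\sinh(\tfrac12\ln\kappa)$. Then $f(\rho)\le S^2\Delta(\rho)/(1+\Delta(\rho))^2$.*

**Proof** Put $\Gamma=\lambda_{i+1}-\lambda_i$. Since $1/(a+b)=\Gamma\Delta/(1+\Delta)^2$, we must show that $\Gamma\tau\le S^2$.

Let $\Pi=\sum_{j\le i}u_ju_j^T=U\,\mathrm{diag}(I_i,0)\,U^{-1}$. As $H^{-1}=JH^TJ$, we have
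$$X^{-1}\Pi X=-WJ,\qquad W=(w_{lj})=H\,\mathrm{diag}(I_i,0)\,H^T.$$
With $B=X^{-T}DX^{-1}$ this gives
$$\mathrm{tr}(\Pi^TB\Pi B^{-1})=\sum_{l,j}w_{lj}^2\frac{d_l}{d_j},\qquad i=\mathrm{tr}\,\Pi^2=\sum_{l,j}w_{lj}^2J_{ll}J_{jj}.$$
Subtracting,
$$\mathrm{tr}(\Pi B\Pi B^{-1})-i=\sum_{l<j}w_{lj}^2\left(\frac{d_l}{d_j}+\frac{d_j}{d_l}-2J_{ll}J_{jj}\right).$$
Every term is nonnegative. For $l\le i<j$ the bracket equals $(d_l+d_j)(\lambda_j-\lambda_l)\ge\Gamma(d_l+d_j)$. By (4), the upper right block of $W$ is $H_{11}H_{21}^T=H_{12}H_{22}^T$, and all singular values of $H_{11}$ and $H_{22}$ are at least 1. Therefore
$$\mathrm{tr}(\Pi B\Pi B^{-1})-i\ge\Gamma\left(\|D_1^{1/2}H_{12}H_{22}^T\|_F^2+\|H_{11}H_{21}^TD_2^{1/2}\|_F^2\right)\ge\Gamma\tau.$$

Now take an orthonormal basis $v_1,\dots,v_i$ of the range of $\Pi$ that is also $B$-orthogonal. The Kantorovich inequality [6] gives
$$\mathrm{tr}(\Pi B\Pi B^{-1})=\sum_{j\le i}(v_j^TBv_j)(v_j^TB^{-1}v_j)\le i\,\frac{(\kappa+1)^2}{4\kappa}=i+S^2.\qquad\square$$

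The second lemma links different values of $\rho$. Define
$$\alpha(\rho)=\prod_{j\le i}\frac{|\sigma_j(\rho)|}{\rho-\lambda_j},\qquad\gamma(\rho)=\alpha(\rho)\,(1+f(\rho)).$$
We show that $\Delta\cdot\alpha$ is a convex function of $\Delta$, with slope $\gamma$.

**Lemma 3** *For $\rho,\rho'\in(\lambda_i,\lambda_{i+1})$,*
$$\Delta(\rho')\alpha(\rho')\ge\Delta(\rho)\alpha(\rho)+\gamma(\rho)\,(\Delta(\rho')-\Delta(\rho)).\tag{9}$$
*Both $\alpha$ and $\gamma$ are nondecreasing, with values in $[\beta_{\min}^i,\beta_{\max}^i]$.*

**Proof** Quantities without an argument are evaluated at $\rho$. Let $t=\rho'-\rho$. For $j\le i$ we have $1+td_j=(\rho'-\lambda_j)/(\rho-\lambda_j)>0$. Also $1-\Delta(\rho)/\Delta(\rho')=t(a+b)/(1+ta)$. Thus (9) is equivalent to
$$\frac{\alpha(\rho')}{\alpha(\rho)}\ge1+\frac{t\tau}{1+ta},\tag{10}$$
and we may assume that the right side is positive.

Let $E$ be the leading $i\times i$ block of $U^TBU$. Then $E\ge H_{11}^TD_1H_{11}$, and the latter matrix has the same eigenvalues as $D_1^{1/2}H_{11}H_{11}^TD_1^{1/2}\ge D_1$. So the eigenvalues of $E$ can be written as $d_j+c_j$, with $c_j\ge0$ and $\sum_jc_j=\tau$.

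Put $z_j=tc_j/(1+td_j)$. These numbers are all nonnegative or all nonpositive. Since $d_j\le a$, we have $t/(1+td_j)\ge t/(1+ta)$ for either sign of $t$, and so $\sum_jz_j\ge t\tau/(1+ta)>-1$. It follows that each $z_j>-1$ and
$$\prod_{j\le i}(1+z_j)\ge1+\sum_{j\le i}z_j\ge1+\frac{t\tau}{1+ta}.$$
The eigenvalues $(1+td_j)(1+z_j)$ of $I+tE$ are positive. With $V=[u_1,\dots,u_i]$ and $\Sigma=\mathrm{diag}(|\sigma_1|,\dots,|\sigma_i|)$, the matrix
$$-V^T(A-\rho'B)V=\Sigma^{1/2}(I+tE)\Sigma^{1/2}$$
is therefore positive definite. By Cauchy interlacing, its determinant is at most $\prod_{j\le i}|\sigma_j(\rho')|$. This says that $\alpha(\rho')\ge\alpha(\rho)\prod_j(1+z_j)$, which proves (10).

By (10), $\alpha$ is nondecreasing. Adding (9) to the same inequality with $\rho$ and $\rho'$ exchanged shows that $\gamma$ is nondecreasing. By (1), $\beta_{\min}^i\le\alpha\le\beta_{\max}^i$, and clearly $\gamma\ge\alpha$. Finally, divide (9) by $\Delta(\rho')$ and let $\rho'\to\lambda_{i+1}$ to get $\gamma(\rho)\le\beta_{\max}^i$. □

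We can now prove the main theorem. The idea of following the value and the slope of a convex function together comes from Radzik's analysis of Newton's method in fractional programming [12]; see also [3] for ratios of quadratics. Here it is applied to steps that may be much shorter than Newton steps.

**Theorem 2** *Suppose $\lambda_i<\rho_0<\lambda_{i+1}$ in Algorithm 1. For the indices $k$ with $\rho_k>\lambda_i$ there are numbers $e_k\ge0$ such that*
$$\Delta(\rho_{k+1})\le(\epsilon_m(\rho_k)+e_k)^2\,\Delta(\rho_k)\tag{11}$$
*and*
$$\sum_ke_k\le6\,i\ln\kappa(B).\tag{12}$$
*Consequently, for each $k\ge1$, either $\rho_k\le\lambda_i$ or*
$$\Delta(\rho_k)\le\left(\frac1k\sum_{j<k}\epsilon_m(\rho_j)+\frac{6\,i\ln\kappa(B)}k\right)^{2k}\Delta(\rho_0).\tag{13}$$

**Proof** If $\rho_{k+1}\le\lambda_i$, take $e_k=0$. The remaining indices are consecutive, and the sums below run over them. For such a $k$, put
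$$r_k=\Delta(\rho_k)^{1/2},\qquad q=r_{k+1}/r_k\in(0,1),\qquad e_k=\max\{q-\epsilon,0\},$$
where $\epsilon=\epsilon_m(\rho_k)$. Then (11) holds.

Let $\eta$ and $f$ be evaluated at $\rho_k$. Theorem 1 gives $\epsilon\ge(q-\eta)/(1-q\eta)$. Since $\eta^2/(1-q\eta)\le\eta^2/(1-\eta)\le2f$, we obtain
$$e_k\le\frac{(1-q^2)\eta}{1-q\eta}=(1-q^2)\left(\eta+\frac{q\eta^2}{1-q\eta}\right)\le(1-q^2)(\eta+2qf).\tag{14}$$

Next, let $\mu=\alpha(\rho_{k+1})/\alpha(\rho_k)$ and $\nu=\gamma(\rho_{k+1})/\gamma(\rho_k)$. Both lie in $(0,1]$. Apply (9) with $\rho=\rho_{k+1}$ and $\rho'=\rho_k$, and divide by $\Delta(\rho_k)\alpha(\rho_k)$. The result is $1\ge q^2\mu+(1-q^2)(1+f)\nu$, or
$$(1-q^2)f\nu\le q^2(1-\mu)+(1-q^2)(1-\nu).\tag{15}$$
Split $e_k=(1-\nu)e_k+\nu e_k$. Use $e_k\le q$ in the first term, and (14) and (15) in the second:
$$\begin{aligned}
e_k&\le(1-q^2)\eta+2q^3(1-\mu)+(3q-2q^3)(1-\nu)\\
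&\le2(1-q)\eta+2\ln(1/\mu)+2\ln(1/\nu).
\end{aligned}\tag{16}$$
Here we used $3q-2q^3\le\sqrt2$. The sums of $\ln(1/\mu)$ and of $\ln(1/\nu)$ telescope, and each is at most $i\ln\kappa$ by Lemma 3.

It remains to sum $(1-q)\eta$. Lemma 2 gives $\eta\le r_k\phi(r_k)$, where
$$\phi(r)=\frac{S}{\sqrt{(1+r^2)^2+S^2r^2}}.$$
This function is nonincreasing and satisfies $\phi(1/r)=r^2\phi(r)$. Hence
$$\sum_k(1-q)\eta\le\sum_k(r_k-r_{k+1})\phi(r_k)\le\int_0^\infty\phi=2\int_0^1\phi\le2\int_0^1\frac{S\,dr}{\sqrt{1+S^2r^2}}=2\,\mathrm{arsinh}\,S.$$
Since $S\le\sinh(\tfrac i2\ln\kappa)$, this too is at most $i\ln\kappa$. Summing (16) proves (12). The arithmetic-geometric mean inequality then gives (13). □

The right side of (12) does not depend on $m$, $n$, the spectral gaps, or the position of $\rho_0$ in the interval. For $B=I$ it vanishes, and with $i=1$ we recover Knyazev's estimate for the restarted Lanczos method [7, §1.4].

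## 4 Worst Case Examples

Both examples have $i=1$. The first shows that no smaller bound than (6) follows from $\lambda_1,\lambda_2,\rho_k,\delta_k$ and the spectrum of $C_k$. Its starting vector is of the kind used by Greenbaum [5] for conjugate gradients.

**Proposition 1** *Let $\sigma_1<0<\sigma_2\le\dots\le\sigma_n$ and $m$ be such that $\epsilon=\epsilon_m>0$. Let $\lambda_1<\rho_k<\lambda_2$ and $0\le\eta<1$. There are a pencil and a vector $x_k$ with these data for which (6) is an equality.*

**Proof** Let $p$ attain $\epsilon$, with $p(\sigma_1)=1$. By the optimality condition for linear minimax approximation, there are weights $\omega_2,\dots,\omega_n\ge0$ with sum 1, vanishing unless $|p(\sigma_j)|=\epsilon$, such that $\sum_j\omega_jp(\sigma_j)h(\sigma_j)=0$ for all $h\in\mathcal P_m$ with $h(\sigma_1)=0$. Applying this to $h-h(\sigma_1)p$ gives
$$\sum_{j\ge2}\omega_jp(\sigma_j)h(\sigma_j)=\epsilon^2h(\sigma_1)\qquad\text{for all }h\in\mathcal P_m.\tag{17}$$

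Let $C=\mathrm{diag}(\sigma_j)$, and represent a vector $u$ by $|C|^{1/2}u=\binom{z_1}{z}$. Choose $x_k$ with $z_1=1$ and $z=(\sqrt{\omega_j})_{j\ge2}$, so that $x_k^TCx_k=0$. The vector $w=(\sqrt{\omega_j}\,p(\sigma_j)/\epsilon)_{j\ge2}$ has norm 1. By (17), $w^Tz=\epsilon z_1$ on $K_m(C,x_k)$. Put
$$y_1=\frac{z_1+\eta w^Tz}{\sqrt{1-\eta^2}},\qquad y_2=\frac{\eta z_1+w^Tz}{\sqrt{1-\eta^2}},\qquad y_3=(I-ww^T)z.$$
Then $u^TCu=-y_1^2+y_2^2+\|y_3\|^2$. Define $B$ by $u^TBu=ay_1^2+b(y_2^2+\|y_3\|^2)$, and let $A=C+\rho_kB$.

The pencil has the simple eigenvalue $\lambda_1$, and all its other eigenvalues equal $\lambda_2$. Setting $z_1=1$, $z=0$ gives $\tau=(a+b)\eta^2/(1-\eta^2)$, so $\eta$ has the prescribed value. On $K_m(C,x_k)$ we have $y_2=y_1(\epsilon+\eta)/(1+\epsilon\eta)$. Thus every $u$ in that space with $\rho(u)<\lambda_2$ satisfies
$$\Delta(\rho(u))=\frac ba\,\frac{y_2^2+\|y_3\|^2}{y_1^2}\ge\left(\frac{\epsilon+\eta}{1+\epsilon\eta}\right)^2\Delta(\rho_k).\qquad\square$$

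The second example shows that the logarithm in (12) is necessary. It uses the familiar zigzag of steepest descent to keep the steps short.

**Proposition 2** *For every $\kappa>1$ there are a $3\times3$ pencil with $\kappa(B)=\kappa$ and a vector $x_0$ with $\lambda_1<\rho_0<\lambda_2$ such that, for $m=1$, any numbers $e_k\ge0$ satisfying (11) have $\sum_ke_k>2\ln(\kappa/4)$.*

**Proof** For a large parameter $\Lambda$, let
$$A'=\begin{pmatrix}0&\sqrt\kappa\\\sqrt\kappa&0\end{pmatrix},\quad B'=\begin{pmatrix}1&0\\0&\kappa\end{pmatrix},\quad A=\mathrm{diag}(A',\Lambda),\quad B=\mathrm{diag}(B',1).$$
The eigenvalues of $(A,B)$ are $-1$, $1$ and $\Lambda$.

The unit vector $v(y)=(\sqrt\kappa\,y,1)^T/\sqrt{1+\kappa y^2}$ has Rayleigh quotient $\varrho=2y/(1+y^2)$ for $(A',B')$. Let $F(v)=(A'-\varrho B')v$ be its residual. Direct calculation shows that the flow $\dot v=-F(v)$ reads
$$\dot y=-\frac{(1-y^2)(1+\kappa y^2)}{1+y^2}.$$
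Fix $0<c<c'<1$. The flow takes $y$ from $c$ to $-c$ in a finite time $T$, and
$$\int_0^T(1+\kappa)|\varrho|\,dt=\int_{-c}^c\frac{2(1+\kappa)|y|\,dy}{(1-y^2)(1+\kappa y^2)}=2\ln\frac{1+\kappa c^2}{1-c^2}.\tag{18}$$

We show that Algorithm 1 follows this flow. Scale $x_k=\binom{v_k}{t_k}$ so that $\|v_k\|=1$. Write $g_k=C_kx_k=\binom{g_k'}{h_k}$ and $\zeta_k=|h_k|/\|g_k'\|$. Start from $v_0=v(c)$ and $t_0=\|F(v_0)\|/\Lambda$. For large $\Lambda$ we have $-1<\rho_0<1$ and $\zeta_0=1+O(\Lambda^{-1})$. All implied constants depend only on $\kappa,c,c'$.

Suppose that $v_k=v(y)$ with $|y|\le c'$ and that $\frac12\le\zeta_k\le2$. Since $|\rho_k|\le1$, it follows in turn that
$$t_k=O(\Lambda^{-1}),\qquad\rho_k=\varrho+O(\Lambda^{-1}),\qquad g_k'=F(v_k)+O(\Lambda^{-1}).$$
So $\|g_k'\|$ and $|h_k|$ are bounded above and away from zero, and $g_k^TC_kg_k=\Lambda h_k^2+O(1)$. For $u=sx_k+s'g_k$, the orthogonality of $x_k$ and $g_k$ gives
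$$u^TC_ku\ge-s^2\|g_k\|^4/g_k^TC_kg_k,\qquad u^TBu\ge s^2.$$
Hence $\rho_k-\rho_{k+1}=O(\Lambda^{-1})$. As $g_k^TC_kg_k>0$, the new iterate is a multiple of $x_k-\omega_kg_k$ for some $\omega_k$. The Galerkin condition $g_k^Tg_{k+1}=0$ and the relation $F(v_k)\perp v_k$ yield
$$\omega_k=(1+\zeta_k^{-2})\Lambda^{-1}+O(\Lambda^{-2}),\qquad v_{k+1}=v_k-\omega_kF(v_k)+O(\Lambda^{-2}).$$
In particular $g_{k+1}'=g_k'+O(\Lambda^{-1})$. Using $g_k^Tg_{k+1}=0$ again,
$$\zeta_k\zeta_{k+1}=\cos\angle(g_k',g_{k+1}')=1+O(\Lambda^{-2}).$$

Let $k\le N=\lfloor T\Lambda/2\rfloor$, and assume that the supposition held at all earlier steps. Then $\zeta_j=1+O(\Lambda^{-1})$ for $j\le k$. Thus $v_0,\dots,v_k$ are Euler iterates for the flow, with step $2/\Lambda$ and local errors $O(\Lambda^{-2})$. By the discrete Gronwall inequality, $v_k$ is within $O(\Lambda^{-1})$ of the flow at time $2k/\Lambda$. For large $\Lambda$ these estimates imply the supposition at step $k$. By induction they hold for all $k\le N$.

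For large $\Lambda$, the eigenvalues of $C_k$ satisfy $\sigma_3=\Lambda-\rho_k$ and $\sigma_2-\sigma_1\ge|\sigma_1+\sigma_2|=(1+\kappa)|\rho_k|$. Therefore
$$1-\epsilon_1(\rho_k)=\frac{2(\sigma_2-\sigma_1)}{\sigma_3+\sigma_2-2\sigma_1}\ge\frac2\Lambda(1+\kappa)|\rho_k|-O(\Lambda^{-2}).$$
With $r_k=\Delta(\rho_k)^{1/2}$, inequality (11) gives
$$e_k\ge r_{k+1}/r_k-\epsilon_1(\rho_k)\ge1-\epsilon_1(\rho_k)-\ln(r_k/r_{k+1}).$$
Sum over $k<N$, and use (18) and $\Delta(\varrho)^{1/2}=(1+y)/(1-y)$:
$$\liminf_{\Lambda\to\infty}\sum_{k<N}e_k\ge2\ln\frac{1+\kappa c^2}{1-c^2}-2\ln\frac{1+c}{1-c}=2\ln\frac{1+\kappa c^2}{(1+c)^2}.$$
This exceeds $2\ln(\kappa/4)$ when $c$ is close to 1. □

## 5 Preconditioning

Given a symmetric $M=LL^T>0$, the preconditioned method of [4] minimizes $\rho$ over $K_m(M^{-1}C_k,x_k)$. For a fixed $M$, Theorem 2 gives a bound in terms of the usual measure of its quality. The shift $\lambda_0$ below enters only the analysis, and one may take $\lambda_0=0$ if $A>0$.

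**Corollary 1** *Let $\lambda_0<\lambda_1$, let $M>0$ be fixed, and let $\kappa$ be the ratio of the extreme eigenvalues of $M^{-1}(A-\lambda_0B)$. Suppose $\lambda_i<\rho_0<\lambda_{i+1}$, and put*
$$\xi=\frac1\kappa\cdot\frac{(\lambda_{i+1}-\lambda_i)(\lambda_n-\lambda_0)}{(\lambda_{i+1}-\lambda_0)(\lambda_n-\lambda_i)},\qquad\epsilon=T_m\!\left(\frac{1+\xi}{1-\xi}\right)^{-1},$$
*with $\epsilon=0$ if $\xi=1$. Then the preconditioned iterates satisfy, for all $k\ge1$,*
$$\frac{\Delta(\rho_k)}{\Delta(\rho_0)}\le\left(\epsilon+\frac{6\,i\ln\kappa}k\right)^{2k}.\tag{19}$$
*In particular, for $0<\mathrm{tol}<1$, we have $\Delta(\rho_k)\le\mathrm{tol}\cdot\Delta(\rho_0)$ whenever*
$$k\ge\left(1+\frac1{2m^2\xi}\right)\left(6\,i\ln\kappa+\frac12\ln\frac1{\mathrm{tol}}\right).\tag{20}$$

**Proof** Consider the pencil $\tilde A=-L^{-1}BL^{-T}$, $\tilde B=L^{-1}(A-\lambda_0B)L^{-T}$, for which $\kappa(\tilde B)=\kappa$. Its Rayleigh quotient at $L^Tx$ is $\tilde\rho=-1/(\rho(x)-\lambda_0)$, an increasing function of $\rho(x)$. Moreover
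$$\tilde A-\tilde\rho\tilde B=(\rho-\lambda_0)^{-1}L^{-1}(A-\rho B)L^{-T}.$$
So the vectors $L^Tx_k$ are iterates of Algorithm 1 for $(\tilde A,\tilde B)$. The eigenvalues of this pencil are $\tilde\lambda_j=-1/(\lambda_j-\lambda_0)$, and its error measure is a constant positive multiple of $\Delta$.

Apply (1) to the new pencil. Since $\sigma_i<0<\sigma_{i+1}$, we get
$$\psi\ge\frac1\kappa\cdot\frac{\tilde\lambda_{i+1}-\tilde\lambda_i}{\tilde\lambda_n-\tilde\lambda_i}=\xi$$
throughout the interval. Now (2) and (13) give (19), which is trivial if $\rho_k\le\lambda_i$.

Since $s\le e^{s-1}$, the right side of (19) is at most $\kappa^{12i}e^{-2(1-\epsilon)k}$. Also $T_m(s)\ge1+m^2(s-1)$ for $s\ge1$, so $1/(1-\epsilon)\le1+1/(2m^2\xi)$. This proves (20). □

Take $i=1$, $m=\lceil\xi^{-1/2}\rceil$ and $\mathrm{tol}\le\frac12$. From every start with $\lambda_1<\rho_0<\lambda_2$, the method then needs
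$$O\!\left(\xi^{-1/2}\ln\frac\kappa{\mathrm{tol}}\right)$$
applications of $A$, $B$ and $M^{-1}$. For $m=1$, Neymeyr's sharp bound [11] is (19) without the logarithmic term, and its cost is proportional to $\xi^{-1}$. For $m$ between these two values, the count (20) falls like $m^{-2}$. This is consistent with the rapid decrease reported in [4, Section 4].

It is essential that $M$ be fixed. Knyazev and Lashuk [9] showed that a varying preconditioner can destroy the acceleration of conjugate gradients, and the next example is in the same spirit.

**Proposition 3** *Let $A=I_3$, $B=\mathrm{diag}(2,1,1)$ and $t(x)=2-1/\rho(x)$. Suppose $2\kappa^{-1/2}\le t(x)<1$. There is $M>0$ with $\kappa(M^{-1}A)\le\kappa$ such that, for every $m$, the preconditioned step from $x$ decreases $t$ by at most $2\kappa^{-1/2}$.*

**Proof** Note that $t(x)$ is the squared sine of the angle between $x$ and the first axis. Put $t=t(x)$, $t'=t-2\kappa^{-1/2}$ and $\rho=\rho(x)$. Then $C=A-\rho B=\rho\,\mathrm{diag}(-t,1-t,1-t)$.

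As $w$ ranges over the unit vectors orthogonal to $x$, $w_1^2$ ranges over $[0,t]$. Choose $w$ with $w_1^2=t'$, and let $z=\rho C^{-1}w$. Then
$$z^Tw=\frac{t-t'}{t(1-t)},\qquad\|z\|\le\frac1{t(1-t)}.$$
So the angle $\varphi$ between $z$ and $w$ satisfies $\cos\varphi\ge2\kappa^{-1/2}$.

Write $z/\|z\|=w\cos\varphi+w'\sin\varphi$ with a unit vector $w'\perp w$. Let $Q$ be a reflector taking $z/\|z\|$ to $w'$, and set $M=I-Q\sin\varphi$. Then $M>0$, the vector $Mz$ is a multiple of $w$, and
$$\kappa(M)\le\frac{1+\sin\varphi}{1-\sin\varphi}\le\frac4{\cos^2\varphi}\le\kappa.$$
Since $w^TM^{-1}C$ is a multiple of $w^T$, the plane $w^\perp$ is invariant under $M^{-1}C$. It contains $x$, hence the whole Krylov subspace. The minimum of $t(\cdot)$ on this plane is $w_1^2=t'$. □

For $\kappa\ge64$, varying preconditioners can thus force at least $\sqrt\kappa/8$ outer steps between $t=\frac12$ and $t=\frac14$, for any $m$. With a fixed preconditioner of the same quality and $m\ge\sqrt\kappa$, (20) gives $O(\ln\kappa)$ steps. A one step estimate that knows $M$ only through the bound $\kappa$ applies to both situations. No such estimate can therefore yield Corollary 1.

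## 6 Concluding Remarks

Below the second eigenvalue, the factor $\epsilon_m$ of Golub and Ye governs the whole iteration. We have determined the largest possible deviation from it in one step. The deviations over all steps add up to at most $6\ln\kappa(B)$, and this order is optimal.

Three questions remain. The best constant in (12) for $i=1$ lies between 2 and 6. We do not know whether the factor $i$ is needed in the higher intervals. Finally, for $i>1$ our bounds show how fast $\rho_k$ approaches or passes $\lambda_i$, but they do not exclude convergence to $\lambda_i$. They therefore do not decide when a start above $\lambda_2$ leads to the smallest eigenvalue.

## A Appendix. Recovering the Bound of Golub and Ye

We verify that (6) implies (3). Let $i=1$, $\epsilon=\epsilon_m(\rho_k)$ and $\omega=\|B\|/\sigma_2$. By (1), $b\le\omega$.

We also have $\tau\le\omega$. Indeed, write $H_{11}=h$ and $H_{12}=y^T$. By (4), $h^2=1+\|y\|^2$ and $H_{22}y=hH_{21}$. If $y=0$, then $\tau=0$. Otherwise the vector $u=U\binom0y$ satisfies
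$$\omega\|y\|^2\ge u^TBu=\|y\|^2\tau_1+h^2\tau_2\ge\|y\|^2\tau.$$

Both (3) and (6) are invariant under positive scaling of $A$, so assume $\rho_k-\lambda_1=1$. Put
$$\beta=1+\tau,\qquad R=\epsilon^2(b+\tau)+2\epsilon\sqrt{\tau(\beta+b)}.$$
Then $\delta_k=1-1/\beta$. Inequality (6) is equivalent to (7), which reads $\rho_k-\rho_{k+1}\ge(1-\epsilon^2)/(\beta+R)$. Hence
$$\rho_{k+1}-\lambda_1\le\delta_k+\frac{\epsilon^2}{\beta+R}+\frac R{\beta(\beta+R)}.$$
Let $z=\epsilon\sqrt\omega$. Since $b+\tau\le2\omega$ and $\tau(\beta+b)\le\omega(1+2\tau)\le\omega\beta^2$, we have $R\le2z(z+\beta)$. The last fraction increases with $R$, so it is at most
$$\frac{2z(z+\beta)}{\beta(\beta+2z\beta+2z^2)}\le2z.$$
Thus $\rho_{k+1}-\lambda_1\le\delta_k+\epsilon^2+2\epsilon\sqrt\omega$, which is (3).
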